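# When Is the Error of Pauli Tomography a GUE Matrix? An Exact Criterion and the Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum state tomography estimates an $N$-qubit state $\rho$ from finitely many measurements, so its error $\Delta\rho$ is a random matrix. Keenan, Goold and Nico-Katz proposed computing spectral statistics of $\Delta\rho$ from the Gaussian unitary ensemble (GUE). We determine when this is valid. Our criterion is necessary and sufficient, allows an exponentially larger spread of variances than their argument does, and needs no Gaussian approximation. For Pauli basis tomography with any number of shots, the error obeys the semicircle law if and only if shrinking every qubit of $\rho$ by the depolarizing factor $1/5$ leaves a nearly maximally mixed state. This holds for Haar-random states and fails for GHZ states. The GUE value of the mean trace-norm error is nevertheless an asymptotic upper bound for every state. The GUE value of the variance is too small by an exponential factor even at the maximally mixed state, where we find the correct value. Finally, the sample complexity over all adaptive single-qubit protocols is $(64/(9\pi^2)+o(1))\,10^N/\varepsilon^2$. This closes a gap of $\sqrt N$ between the known bounds and identifies the constant.

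## I. Introduction

In quantum state tomography (QST), one measures $n$ copies of an unknown state $\rho$ and returns an estimate $\rho'$. The usual figure of merit is the trace norm of $\Delta\rho=\rho'-\rho$, which depends on the whole spectrum of a random matrix. Knips et al. [2] derived a semicircle law for Pauli tomography of the maximally mixed state, and noted distortions for some pure states. Keenan, Goold and Nico-Katz [1] proposed a general principle: Lipschitz statistics of $\Delta\rho$ may be evaluated on a GUE matrix of the same total variance. They deduced formulas for the mean and variance of the error, and conjectured that no other estimator improves on the resulting complexity $10^N/\varepsilon^2$. The best bounds we know on that question are due to Acharya, Dharmavarapu, Liu and Yu: $O(10^N/\varepsilon^2)$ copies suffice [3], and adaptive single-qubit measurements need $\Omega(10^N/(\sqrt N\varepsilon^2))$ [4].

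In this work we replace the substitution principle by an exact criterion. The comparison of a Gaussian matrix with its free model uses the interpolation of Bandeira, Boedihardjo and van Handel [5], which builds on Tropp's treatment of crossings [6]. Our estimate differs from theirs in depending only on the Frobenius norm of the covariance. Non-Gaussian sums were compared with Gaussian ones in Refs. [7, 8]. For matrices with uncorrelated entries, the role of equal row variances in the semicircle law is studied in Refs. [9, 10].

Section II explains what the argument of Ref. [1] establishes. Section III gives a deterministic approximation to the spectrum of the error. Section IV contains the main result, Theorem 4, and its form for Pauli basis tomography, Theorem 5. In Section V we treat the mean error, the variance and the sample complexity.

## II. Motivation

Let $D=2^N$. We write $\operatorname{tr}$ for the trace divided by the dimension, $\|M\|$ for the operator norm, $\|M\|_F$ for the Frobenius norm, $\|M\|_2^2=\operatorname{tr}M^*M$, and $\|M\|_{\rm Tr}=\operatorname{Tr}|M|$. A Pauli string $P$ has weight $w(P)$ and mean $\langle P\rangle=\operatorname{Tr}\rho P$. The expansion map $\mathcal A(x)=\sum_Px_PP$ satisfies $\|\mathcal A(x)\|_2=|x|$. The semicircle law on $[-2,2]$ is $\mu_{\rm sc}$, so that $\int|x|\,d\mu_{\rm sc}=8/(3\pi)$. Constants $C$ are absolute unless stated otherwise.

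The rescaled error of a non-adaptive linear protocol is a sum $X=\sum_iZ_i$ of independent centred Hermitian matrices, one for each shot. Let $\Sigma$ be the covariance matrix of its Pauli coefficients, and put

$$K=\mathbb EX^2,\qquad \kappa=D\operatorname{Tr}\Sigma^2=\frac1D\|\mathbb E\,X\otimes X\|_F^2,\qquad \gamma=\sum_i\mathbb E\operatorname{tr}|Z_i|^3 .$$

The second expression defines $\kappa(X)$ in any dimension, and shows that $\sqrt\kappa$ is subadditive over independent sums. For Gaussian $X$ we set $\gamma=0$.

Suppose that $X$ is Gaussian and $\operatorname{tr}K=1$. In the notation of Ref. [1], $D\kappa-1=\operatorname{var}[v]/\bar v^2$. Theorems 4 and 6 there couple $X$ to a GUE matrix $G$ and assert that, for 1-Lipschitz $f$,

$$\mathbb P\big[|\operatorname{tr}f(X)-\operatorname{tr}f(G)|\ge t\big]\le(\kappa-1/D)/t^2 .$$

This cannot hold as printed. A GUE block of size $D/2$ padded with zeros has $\kappa=4/D$, yet half of its eigenvalues vanish. The proof divides a sum over $D$ eigenvalues by $D^2$. With that normalization corrected, it gives the bound $(D\kappa-1)/t^2$, and so requires $D\kappa\to1$. We will see that Pauli basis tomography has $D\kappa\ge(1-o(1))(28/25)^N$ for every state. We therefore need a theory that assumes only $\kappa\to0$.

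## III. The Free Model of the Error

Write the Gaussian matrix with the covariance of $X$ as $X_G=\sum_jg_jA_j$, with independent standard Gaussians $g_j$ and Hermitian $A_j$. Its free model is $X_F=\sum_jA_j\otimes s_j$, where the $s_j$ are free standard semicircular variables. Let $\mathsf E$ be the conditional expectation onto the matrix factor, and $\tau=\operatorname{tr}\circ\,\mathsf E$. We use three standard facts [11].

1. If the $s_j$ are replaced by independent normalized $m\times m$ GUE matrices, expected moments converge to free moments as $m\to\infty$.
2. Free moments are sums over non-crossing pairings (the free Wick formula).
3. For $\eta>0$, the matrix $V_\eta=\mathsf E[\eta(\eta^2+X_F^2)^{-1}]$ solves the Dyson equation

$$V_\eta^{-1}=\eta I+\sum_jA_jV_\eta A_j. \tag{1}$$

**Theorem 1.** *(a) For smooth $f$ with bounded derivatives,*

$$|\mathbb E\operatorname{tr}f(X_G)-\tau f(X_F)|\le\frac{\kappa}{24}\|f^{(4)}\|_\infty .$$

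*(b) For unitary matrices $T,T'$ and real $\alpha,\beta$,*

$$\big|\mathbb E\operatorname{tr}(Te^{i\alpha X_G}T'e^{i\beta X_G})-\tau(Te^{i\alpha X_F}T'e^{i\beta X_F})\big|\le\kappa(|\alpha|+|\beta|)^4 .$$

*Proof.* We begin with a factorization estimate. Let $B=\sum_jg_jB_j$ and $Y=\sum_lg_lH_l$ be Gaussian Hermitian matrices of dimension $d$. Let $h$ be smooth with bounded derivatives, and write $h[\cdots]$ for its divided differences. Define

$$\Lambda_B(Y,Y')=\frac1d\sum_j\sum_{u,u'}h[\lambda_u,\lambda_{u'}]\,|\langle u|B_j|u'\rangle|^2,$$

where unprimed and primed vectors run over eigenbases of $Y$ and $Y'$. Then $\Lambda_B(Y,Y)=\sum_j\operatorname{tr}(B_j\,\partial_{B_j}h(Y))$. Differentiating $\Lambda_B$ once in each argument along $H_l$, and summing over $l$, gives

$$\frac1d\sum_{u,v,u',v'}h[\lambda_u,\lambda_v,\lambda_{u'},\lambda_{v'}]\Big(\sum_j\langle v'|B_j|u\rangle\langle v|B_j|u'\rangle\Big)\Big(\sum_l\langle u|H_l|v\rangle\langle u'|H_l|v'\rangle\Big).$$

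For monomials this is the product rule, and the general case follows by approximation. The two brackets are the entries of $\mathbb E\,B\otimes B$ and $\mathbb E\,Y\otimes Y$ in orthonormal bases. The divided difference is at most $\|h'''\|_\infty/6$ in absolute value.

Now let $Y'$ be an independent copy of $Y$. By Gaussian integration by parts, the derivative of $\mathbb E\Lambda_B(Y,rY+\sqrt{1-r^2}\,Y')$ in $r$ is the expectation of the displayed sum at that pair of matrices. Cauchy–Schwarz gives

$$|\mathbb E\Lambda_B(Y,Y)-\mathbb E\Lambda_B(Y,Y')|\le\tfrac16\|h'''\|_\infty\sqrt{\kappa(B)\kappa(Y)} . \tag{2}$$

Following Ref. [5], let $Y_0$ and $Y_1$ be independent matrices obtained from $X_F$ by replacing the $s_j$ with independent $m\times m$ matrices. These are GUE for $Y_0$, and diagonal with independent standard Gaussian entries for $Y_1$. Put $Y_t=\sqrt t\,Y_1+\sqrt{1-t}\,Y_0$. Direct computation gives $\kappa(Y_1)=\kappa$ and $\kappa(Y_0)=\kappa/m$, so $\sqrt{\kappa(Y_t)}\le t\sqrt\kappa+(1-t)\sqrt{\kappa/m}$. With $h=f'$,

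$$\frac{d}{dt}\mathbb E\operatorname{tr}f(Y_t)=\tfrac12\mathbb E\big[\Lambda_{Y_1}(Y_t,Y_t)-\Lambda_{Y_0}(Y_t,Y_t)\big].$$

The law of $Y_t$ is invariant under signed permutations of the second tensor factor. Its expected spectral projections therefore have the form $M\otimes I$. Moreover, $\mathbb E\,Y_k(M\otimes I)Y_k=\sum_jA_jMA_j\otimes I$ for both $k=0$ and $k=1$. Hence $\mathbb E\Lambda_{Y_1}(Y_t,Y_t')=\mathbb E\Lambda_{Y_0}(Y_t,Y_t')$. Applying (2) twice and integrating over $t$ yields

$$|\mathbb E\operatorname{tr}f(Y_1)-\mathbb E\operatorname{tr}f(Y_0)|\le\tfrac{\kappa}{24}(1+m^{-1/2})^2\|f^{(4)}\|_\infty .$$

Since $Y_1$ is a direct sum of copies of $X_G$, letting $m\to\infty$ proves (a).

For (b), use the same interpolation. By Duhamel's formula, the second derivative along $B_j$ is an integral, of total mass $(|\alpha|+|\beta|)^2$, of terms $\operatorname{tr}(B_jUB_jU')$. Here $U,U'$ are products of $T\otimes I$, $T'\otimes I$ and unitary exponentials of $Y_t$. Their means have the form $M\otimes I$, so the factorized terms cancel as before. The remainder of each term is an integral, of mass at most $(|\alpha|+|\beta|)^2$, of sums

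$$\sum_{j,l}\operatorname{tr}(B_jU_1H_lU_2B_jU_3H_lU_4)$$

with unitary $U_1,\dots,U_4$. The same Cauchy–Schwarz step bounds each such sum by $\sqrt{\kappa(B)\kappa(Y_t)}$. ∎

Next we remove the Gaussian assumption. Put $\vartheta=\kappa^{1/4}+\gamma^{1/3}$.

**Theorem 2.** *For every 1-Lipschitz $f$, we have $\mathbb E|\operatorname{tr}f(X)-\tau f(X_F)|\le C\vartheta$.*

*Proof.* Mollify $f$ at scale $\eta$, so that $\|f-f_\eta\|_\infty\le\eta$ and $\|f_\eta^{(k)}\|_\infty\le C\eta^{1-k}$ for $1\le k\le4$. Theorem 1(a) with $\eta=\kappa^{1/4}$ gives $|\mathbb E\operatorname{tr}f(X_G)-\tau f(X_F)|\le C\kappa^{1/4}$. The function $\operatorname{tr}f$ is 1-Lipschitz for $\|\cdot\|_2$. The Gaussian Poincaré inequality therefore gives $\operatorname{var}[\operatorname{tr}f(X_G)]\le\|\Sigma\|\le\sqrt\kappa$. It remains to show that for every 1-Lipschitz $\phi$,

$$|\mathbb E\phi(\operatorname{tr}f(X))-\mathbb E\phi(\operatorname{tr}f(X_G))|\le C\gamma^{1/3}. \tag{3}$$

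Potapov, Skripka and Sukochev [12, Theorem 2.1] proved that

$$\Big|\frac{d^k}{dt^k}\operatorname{tr}g(H+tZ)\Big|\le C_k\|g^{(k)}\|_\infty\operatorname{tr}|Z|^k$$

for Hermitian $H,Z$ and smooth compactly supported $g$. A slowly varying cutoff extends this to $f_\eta$. By the chain rule and Hölder's inequality, the third derivative of $\phi_\eta(\operatorname{tr}f_\eta(H+tZ))$ is at most $C\eta^{-2}\operatorname{tr}|Z|^3$.

Replace the $Z_i$ one at a time by Gaussian matrices $G_i$ with the same covariances. The Taylor terms of order at most two agree in expectation. The noncommutative Khintchine inequality [13], followed by Jensen's inequality, gives

$$\mathbb E\operatorname{tr}|G_i|^3\le C\operatorname{tr}(\mathbb EZ_i^2)^{3/2}\le C\,\mathbb E\operatorname{tr}|Z_i|^3 .$$

The left side of (3) is thus at most $C\eta+C\gamma\eta^{-2}$. Take $\eta=\gamma^{1/3}$. ∎

## IV. An Exact Criterion for GUE Substitution

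We now compare the free model with the semicircle. In Theorems 3 and 4 we normalize $\operatorname{tr}K=1$ and put $\delta=\frac12\operatorname{tr}|K-I|$.

**Theorem 3.** *(a) There is a self-adjoint $Y$ with $\|X_F-Y\|_2\le2\sqrt\delta$ such that $\mathsf E\,g(Y)=(\int g\,d\mu_{\rm sc})I$ for all continuous $g$.*

*(b) We have*

$$\frac{8}{3\pi}(1-2\delta)\le\tau|X_F|\le\frac8{3\pi}\operatorname{tr}\sqrt K .$$

*Proof.* Put $T=\min(I,K^{-1/2})$ and $K'=\sum_j(TA_jT)^2$. Then $K'\le TKT\le I$. With one further free semicircular variable $s_0$, let

$$Y=TX_FT+\sqrt{I-K'}\otimes s_0 .$$

The squares of the coefficients of $Y$ sum to $I$. Removing adjacent pairs one at a time shows that every non-crossing pairing contributes $I$ to $\mathsf EY^k$. This gives the formula for $\mathsf E\,g(Y)$. With $R=I-T\ge0$,

$$\tau(X_FY)=1-2\operatorname{tr}RK+\sum_j\operatorname{tr}(A_jRA_jR)\ge1-2\delta,$$

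because $RK=(K-\sqrt K)_+\le(K-I)_+$. Since $\tau X_F^2=\tau Y^2=1$, part (a) follows.

Similarly, every non-crossing pairing contributes $\tau(X_FY)$ to $\tau(X_FY^k)$. Thus $\tau(X_Fg(Y))=\tau(X_FY)\int xg\,d\mu_{\rm sc}$ for all $g\in L^2(\mu_{\rm sc})$. Taking $g=\operatorname{sgn}$ proves the lower bound in (b).

For the upper bound we use the identity

$$\tau\log(1+X_F^2/\eta^2)=\min_{W>0}\Phi_\eta(W), \tag{4}$$

$$\Phi_\eta(W)=2\eta\operatorname{tr}W+\sum_j\operatorname{tr}(WA_jWA_j)-2\operatorname{tr}\log(\eta W)-2 .$$

Determinant formulas of this kind are due to Mai and Speicher [14]; see also Kargin [15]. We include a short proof of the version we need.

By (1), $V_\eta$ is a critical point of $\Phi_\eta$. Every $W>0$ lies on a curve $W_t=V_\eta^{1/2}e^{tH}V_\eta^{1/2}=\sum_ke^{th_k}u_ku_k^*$, with $H$ Hermitian. Along this curve, the first two terms of $\Phi_\eta$ are nonnegative combinations of real exponentials of $t$, and the logarithmic term is affine. So $\Phi_\eta(W_t)$ is convex in $t$, and $V_\eta$ is a global minimizer. Both sides of (4) then have $\eta$-derivative $2\operatorname{tr}V_\eta-2/\eta$, and both vanish as $\eta\to\infty$. This proves (4).

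Cauchy–Schwarz gives $\sum_j\operatorname{tr}(WA_jWA_j)\le\operatorname{tr}(KW^2)$. Choose $W$ diagonal in an eigenbasis of $K$ and minimize over each entry. By the one-dimensional case of (4),

$$\tau\log(1+X_F^2/\eta^2)\le\int\operatorname{tr}\log(I+Kx^2/\eta^2)\,d\mu_{\rm sc}(x).$$

Integrate over $\eta$, using $\int_0^\infty\log(1+x^2/\eta^2)\,d\eta=\pi|x|$. ∎

We measure the failure of the semicircle law by

$$\mathsf d(X)=\sup_{\|f\|_{\rm Lip}\le1}\mathbb E\Big|\operatorname{tr}f(X)-\int f\,d\mu_{\rm sc}\Big| .$$

A normalized GUE matrix has $\mathsf d\to0$. So $\mathsf d(X)\to0$ says precisely that GUE substitution is valid for one-point Lipschitz statistics.

**Theorem 4.** *Every sum $X$ of independent centred Hermitian matrices with $\operatorname{tr}K=1$ satisfies*

$$\frac4{3\pi}\delta^2-C\vartheta\le\mathsf d(X)\le2\sqrt\delta+C\vartheta,\qquad \mathbb E\operatorname{tr}|X|\le\frac8{3\pi}\operatorname{tr}\sqrt K+C\vartheta .$$

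*In particular, if $\kappa,\gamma\to0$, then $\mathsf d(X)\to0$ if and only if $\delta\to0$.*

*Proof.* The upper bounds follow from Theorems 2 and 3, since $|\tau f(X_F)-\tau f(Y)|\le\|X_F-Y\|_2$ for 1-Lipschitz $f$. Writing $K-I=(\sqrt K-I)(\sqrt K+I)$ and applying Cauchy–Schwarz gives

$$\operatorname{tr}\sqrt K\le\sqrt{1-\delta^2}\le1-\delta^2/2 .$$

The lower bound follows by taking $f(x)=|x|$. ∎

This contains the asymptotic conclusion that the argument of Ref. [1] supports. Indeed, $K$ is a partial trace of $\mathbb E\,X\otimes X$ times the swap operator, so $\operatorname{tr}K^2\le D\kappa$ and $4\delta^2\le D\kappa-1$.

The hypothesis $\kappa\to0$ cannot be relaxed to $\kappa\le c$ for any $c>0$. A direct sum of independent $m\times m$ GUE blocks has $K=I$ and $\kappa=1/m$, and for fixed $m$ its limiting law is not the semicircle.

### A. The naïve protocol

Measure each nonidentity Pauli string separately, $S\ge1$ times. The coefficients are independent, so $K=I$. Since $\sum_P(1-\langle P\rangle^2)\ge D^2/2$, we have $\kappa\le2/D$ and $\gamma\le C/(D\sqrt S)$. Theorem 4 gives $\mathsf d(X)\le CD^{-1/4}$ for every state, even with one shot per string.

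### B. The QWC protocol

In Pauli basis tomography, called the qubit-wise commuting (QWC) protocol in Ref. [1], each setting $Q\in\{X,Y,Z\}^N$ is measured $S$ times. Thus $n=3^NS$. Each $\langle P\rangle$ is estimated from all compatible shots. Equivalently [16], $\rho'$ is the average of the $n$ matrices

$$\Omega=\bigotimes_{k=1}^N\tfrac12(I+3o_kQ_k),$$

where $o\in\{\pm1\}^N$ is the outcome. Put

$$a=\sqrt{10^N/n},\qquad X=\frac{D\,\Delta\rho}{a},\qquad p_P=\frac{3^{w(P)}}{10^N}.$$

Then $\|\Delta\rho\|_{\rm Tr}=a\operatorname{tr}|X|$. Also $\sum_Pp_P=1$, $\max_Pp_P=0.3^N$ and $\sum_Pp_P^2=0.28^N$. The diagonal entries $\Sigma_{PP}=p_P(1-\langle P\rangle^2)$, together with $\sum_P\langle P\rangle^2\le D$, give the lower bound on $D\kappa$ stated in Section II.

Let $\mathcal D_t$ be the qubit channel that multiplies the Bloch vector by $t$. Define

$$K_\rho=D\,\mathcal D_{1/5}^{\otimes N}(\rho)=\sum_P5^{-w(P)}\langle P\rangle P,$$

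$$\delta_\rho=\tfrac12\big\|\mathcal D_{1/5}^{\otimes N}(\rho)-I/D\big\|_{\rm Tr},\qquad F_\rho=\operatorname{tr}\sqrt{K_\rho}\le1 .$$

**Theorem 5.** *Let $\epsilon_N=C(3/5)^{N/4}$. For every state $\rho$ and every $S\ge1$, the QWC error satisfies*

$$\frac4{3\pi}\delta_\rho^2-\epsilon_N\le\mathsf d(X)\le2\sqrt{\delta_\rho}+\epsilon_N .$$

*Moreover, $\mathbb E|\operatorname{tr}f(X)-\tau f(X_F)|\le\epsilon_N$ for all 1-Lipschitz $f$, and*

$$\frac8{3\pi}(1-2\delta_\rho)-\epsilon_N\le\frac{\mathbb E\|\Delta\rho\|_{\rm Tr}}{a}\le\frac8{3\pi}F_\rho+\epsilon_N .$$

*Proof.* We estimate $K$, $\kappa$ and $\gamma$. The summands are $Z_i=(2/5)^{N/2}n^{-1/2}(\Omega_i-\mathbb E\Omega_i)$.

We have $\Omega^2=(5/2)^N\bigotimes_k(I+\frac35o_kQ_k)$, and a fraction $3^{-w(P)}$ of the settings is compatible with $P$. Hence $K=K_\rho-M$, where

$$M=\frac{(2/5)^N}{n}\sum_i(\mathbb E\Omega_i)^2\ge0,\qquad \operatorname{tr}M=\sum_Pp_P\langle P\rangle^2\le(3/5)^N .$$

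Omitting the centring gives a matrix $\Sigma'\ge\Sigma$. Its entries are

$$\Sigma'_{PP'}=10^{-N}\,3^{|\operatorname{supp}P\cap\operatorname{supp}P'|}\,\langle PP'\rangle$$

when $P$ and $P'$ share a setting, and zero otherwise. Sum the squared entries with $R=PP'$ fixed. A site where $R$ is the identity contributes a factor $1+3\cdot9=28$, and any other site contributes $2$. Therefore

$$\kappa\le D\operatorname{Tr}\Sigma'^2=0.56^N\sum_R14^{-w(R)}\langle R\rangle^2 .$$

For $0\le x\le1$, expanding over the marginals $\rho_A$ gives

$$\sum_Rx^{w(R)}\langle R\rangle^2=\sum_{A\subseteq[N]}(2x)^{|A|}(1-x)^{N-|A|}\operatorname{Tr}\rho_A^2\le(1+x)^N .$$

Thus $\kappa\le(3/5)^N$. Finally, $\operatorname{tr}|\Omega|^3=(9/2)^N$, so

$$\gamma\le8\,(54/125)^{N/2}S^{-1/2}. \tag{5}$$

It follows that $\vartheta\le C(3/5)^{N/4}$. Apply Theorems 2–4 to $X/\sqrt{1-\operatorname{tr}M}$. Undoing this rescaling and replacing $K$ by $K_\rho$ costs $O(\sqrt{\operatorname{tr}M})$ in each bound. ∎

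## V. Results

### A. The mean error

Ref. [1] gives the value $8a/(3\pi)$ for the mean QWC error of every state. By Theorem 5, this is asymptotically the largest possible value, and it is attained if and only if $\delta_\rho\to0$.

It is attained at $I/D$. It is also attained, with high probability, by Haar-random pure states. For these, $\mathbb E\langle P\rangle^2=1/(D+1)$ when $P\ne I$, so

$$4\,\mathbb E\delta_\rho^2\le\sum_{P\ne I}25^{-w(P)}\,\mathbb E\langle P\rangle^2\le(14/25)^N .$$

On the other hand, $2\delta_\rho\ge5^{-w(P)}|\langle P\rangle|$ for $P\ne I$. A single qubit with non-vanishing polarization therefore rules out the semicircle law.

For pure product states, $F_\rho=b^N$ with $b=(\sqrt3+\sqrt2)/\sqrt{10}=0.9949\ldots$. The GHZ state is at most $|0^N\rangle\langle0^N|+|1^N\rangle\langle1^N|$ in the operator order, so it has $F_\rho\le2b^N$. In both cases,

$$\mathbb E\|\Delta\rho\|_{\rm Tr}\le C\sqrt{(5+2\sqrt6)^N/n},$$

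which is exponentially smaller than the GUE value. The decay of this bound is slow: $b^{10}\approx0.95$.

### B. The variance

Ref. [1] also gives the variance $\frac4{\pi^2S}(5/6)^N$ for the QWC error. We now show that this fails even at $\rho=I/D$, where the semicircle law holds. We work in the Gaussian model used in Ref. [1], which is the limit $S\to\infty$. There $X$ becomes

$$X_0=\sum_{P\ne I}\sqrt{p_P}\,g_PP .$$

The leading fluctuation is that of the overall scale $\operatorname{Tr}X_0^2$. Feng, Tian and Wei found the same mechanism in the SYK model [17].

**Theorem 6.** *Let $f$ be Lipschitz with $f'$ of bounded variation, and let $c_f=\frac12\int xf'\,d\mu_{\rm sc}$. Then*

$$\operatorname{var}[\operatorname{Tr}f(X_0)]=(2c_f^2+o(1))(28/25)^N,$$

*and $(25/28)^{N/2}\big(\operatorname{Tr}f(X_0)-\mathbb E\operatorname{Tr}f(X_0)\big)$ converges in law to $\mathcal N(0,2c_f^2)$. In particular, in the Gaussian model at $I/D$,*

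$$\operatorname{var}\big[\|\Delta\rho\|_{\rm Tr}\big]=\Big(\frac{32}{9\pi^2}+o(1)\Big)\frac1S\Big(\frac{14}{15}\Big)^N .$$

*The convergence in law also holds for the true shot noise if $S\ge20^N$.*

*Proof.* The variable $\operatorname{Tr}X_0^2=D\sum_{P\ne I}p_Pg_P^2$ has variance $(2+o(1))1.12^N$. It is asymptotically normal, since $\max p_P^2/\sum p_P^2\to0$. Appendix A proves that

$$\operatorname{var}\big[\operatorname{Tr}f(X_0)-c_f\operatorname{Tr}X_0^2\big]=O(1.104^N). \tag{6}$$

The claims about $X_0$ follow. For the trace norm, use $c_f=4/(3\pi)$ and $(a/D)^2=(5/6)^N/S$. The last claim follows from (3) and (5), because $D\gamma^{1/3}=o(1.12^{N/2})$ when $S\ge20^N$. ∎

### C. Sample complexity

A POVM is *separable* if its effects are sums or integrals of tensor products of positive single-qubit operators. Every single-qubit measurement scheme is separable. An *adaptive separable protocol* measures copies one at a time, chooses each separable POVM from earlier outcomes and independent randomness, and returns a Hermitian matrix $\tilde\rho$.

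Let $n_*(N,\varepsilon,q)$ be the least number of copies for which such a protocol achieves $\|\tilde\rho-\rho\|_{\rm Tr}\le\varepsilon$ with probability at least $q$ for every $\rho$.

**Theorem 7.** *Fix $q\in(0,1)$. As $N\to\infty$ and $\varepsilon\to0$, at arbitrary relative rates,*

$$n_*(N,\varepsilon,q)=\Big(\frac{64}{9\pi^2}+o(1)\Big)\frac{10^N}{\varepsilon^2}.$$

*The QWC protocol attains this value.*

*Proof.* The upper bound follows from Theorem 5 and Markov's inequality. For the lower bound, consider any sequence of protocols with $N\to\infty$ and $a=\sqrt{10^N/n}\to0$. We construct a prior on states under which, for every $\zeta>0$,

$$\mathbb P\Big[\|\tilde\rho-\rho\|_{\rm Tr}\le\Big(\frac8{3\pi}-\zeta\Big)a\Big]\to0. \tag{7}$$

This suffices, since a protocol may ignore extra copies. Refining the outcomes, we may assume that every effect is proportional to the projector onto a product unit vector. Let $v_i$ be the vector observed on copy $i$, and let $\varphi_i=(\langle v_i|P|v_i\rangle)_{P\ne I}$.

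*Step 1: the prior.* As in Ref. [4], we favour Pauli strings of high weight and ensure positivity using Ref. [5]. Theorem 1.2 and Eq. (1.10) of the latter state that

$$\mathbb E\|X_G\|\le2\|K\|^{1/2}+C\big(D\|\Sigma\|\,\|K\|\big)^{1/4}(\log D)^{3/4}.$$

Hence $\mathbb E\|X_0\|\le2+o(1)$, and $\mathbb P[\|X_0\|\le3]\ge1/4$ for large $N$.

Put $\Sigma_0=\operatorname{diag}(p_P)_{P\ne I}$ and $L=\min(N,a^{-1/3})$. Let $\rho=(I+a\mathcal A(\theta))/D$, where $\theta$ has density proportional to

$$\chi(\theta)^2\exp\Big(-\frac{\theta^{\top}\Sigma_0^{-1}\theta}{2L^2}\Big),\qquad \chi(\theta)=\min\big\{1,\,(4-\|\mathcal A(\theta)\|/L)_+\big\}.$$

The function $\chi$ is log-concave, and the prior mean of $\chi^{-2}$ is at most $4$. On the support, $\|a\mathcal A(\theta)\|\le4La\to0$, so $\rho$ is a state.

*Step 2: the posterior is nearly Gaussian.* The posterior density $\varpi$ is proportional to $\chi^2e^{-V}$, where

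$$V(\theta)=\frac{\theta^{\top}\Sigma_0^{-1}\theta}{2L^2}-\sum_i\log(1+a\,\varphi_i\cdot\theta).$$

Put $J=L^{-2}\Sigma_0^{-1}+a^2\sum_i\varphi_i\varphi_i^{\top}$, which depends only on the data. Then $J^{-1}\le L^2\Sigma_0$, and on the support

$$(1-CLa)J\le\nabla^2V\le(1+CLa)J .$$

The Brascamp–Lieb inequality [18] therefore gives, for smooth or Lipschitz $g$,

$$\operatorname{var}_\varpi[g]\le2\,\mathbb E_\varpi\big[\nabla g^{\top}J^{-1}\nabla g\big]. \tag{8}$$

Let $c=\mathbb E_\varpi[\theta-J^{-1}\nabla V]$ and $r=\theta-c+J^{-1}\nabla\log\varpi$. Applying (8) to each coordinate of $\theta-J^{-1}\nabla V$ gives

$$\mathbb E_\varpi|\theta-c-J^{-1}\nabla V|^2\le C(La)^2\operatorname{Tr}J^{-1}\le CL^4a^2\to0 .$$

The rest of $r$ is $J^{-1}y$ with $y=\nabla\log\chi^2$. Each coordinate of $y$ is at most $2/(L\chi)$ in absolute value, so

$$|J^{-1}y|^2\le\|J^{-1}\|\,y^{\top}J^{-1}y\le4L^2\,0.3^N\chi^{-2}.$$

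Consequently $\mathbb E|r|\to0$ under the joint law of the state and the data.

We now use Stein's method in its generator form [19]. Given the data, let $\xi\sim\mathcal N(0,J^{-1})$. For smooth 1-Lipschitz $\phi$, put

$$u(\theta)=-\int_0^\infty\Big[\mathbb E\phi\big(c+e^{-t}(\theta-c)+\sqrt{1-e^{-2t}}\,\xi\big)-\mathbb E\phi(c+\xi)\Big]dt .$$

Then $|\nabla u|\le1$ and $\operatorname{Tr}(J^{-1}\nabla^2u)-(\theta-c)\cdot\nabla u=\phi-\mathbb E\phi(c+\xi)$. Integration by parts against $\varpi$ gives

$$|\mathbb E_\varpi\phi-\mathbb E\phi(c+\xi)|=|\mathbb E_\varpi[r\cdot\nabla u]|\le\mathbb E_\varpi|r| .$$

By approximation, this applies to the 1-Lipschitz loss $\phi(\theta)=\|\tilde\rho-\rho\|_{\rm Tr}/a$. The symmetry of $\xi$ and the triangle inequality give $\mathbb E\phi(c+\xi)\ge\mathbb E_\xi\operatorname{tr}|\mathcal A(\xi)|$. By (8), the posterior variance of the loss is at most $2L^2\,0.3^N\to0$. So (7) follows once we show that, in probability over the data,

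$$\mathbb E_\xi\operatorname{tr}|\mathcal A(\xi)|\ge\frac8{3\pi}-o(1). \tag{9}$$

*Step 3: the consequence of separability.* Put $z=\Sigma_0J\xi$. Then $\mathbb E_\xi[\xi z^{\top}]=\Sigma_0$, and $z$ has covariance $\Sigma_0J\Sigma_0$. Write $|v_i\rangle\langle v_i|=\bigotimes_k\frac12(I+O_{ik})$, where $O_{ik}^2=I$. With $B_i=10^{-N/2}\bigotimes_k(I+3O_{ik})$, we obtain

$$K_z:=\mathbb E_\xi\,\mathcal A(z)^2=\frac{\operatorname{Tr}\Sigma_0}{L^2}I+\frac1n\sum_i\big(B_i-10^{-N/2}I\big)^2 .$$

Because $v_i$ is a product vector,

$$B_i^2=\bigotimes_k\big(I+\tfrac35O_{ik}\big)=\mathcal D_{3/5}^{\otimes N}\big(D|v_i\rangle\langle v_i|\big).$$

The effects of a POVM sum to $I$, and $\|D\rho-I\|\le4La$. So, given $\theta$ and the past, the mean of $D|v_i\rangle\langle v_i|$ is within $4La$ of $I$ in operator norm. The same holds for $B_i^2$, since the channel is unital. Also $\|B_i\|_2=1$ and $\|B_i^2\|_2^2=(34/25)^N$. Orthogonality of martingale differences yields

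$$\mathbb E\operatorname{tr}|K_z-I|\le L^{-2}+3\cdot10^{-N/2}+4La+\sqrt{(34/25)^N/n}\to0 .$$

It now suffices to prove (9) along any fixed sequence of data with $\operatorname{tr}|K_z-I|\to0$.

*Step 4: a semicircular test matrix.* Let $\Pi$ project onto the eigenvectors of the covariance of $z$ with eigenvalue at most $0.4^N$. This covariance has trace $\operatorname{tr}K_z\le2$. Hence

$$\operatorname{rank}(I-\Pi)\le2\cdot0.4^{-N},\qquad \kappa(\mathcal A(\Pi z))\le2\cdot0.8^N .$$

Let $K'=\mathbb E\,\mathcal A(\Pi z)^2$. Since $\Pi z$ and $(I-\Pi)z$ are independent, $K'\le K_z$. Put $M=(I-K')_+$, take an independent normalized GUE matrix $G$, and set

$$Y=\mathcal A(\Pi z)+M^{1/2}GM^{1/2}/\sqrt{\operatorname{tr}M},$$

omitting the last term if $M=0$. That term has mean square $M$ and $\kappa\le1/D$. Thus $\kappa(Y)\to0$ and

$$\operatorname{tr}|\mathbb EY^2-I|=\operatorname{tr}(K'-I)_+\le\operatorname{tr}(K_z-I)_+\to0 .$$

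Apply Theorem 1(b) with $\beta=0$, and Theorem 3(a) after rescaling $Y$ by $1+o(1)$. Taking the supremum over the unitary $T$ shows that, for each fixed $\alpha$,

$$\operatorname{tr}\Big|\mathbb Ee^{i\alpha Y}-\Big(\int e^{i\alpha x}d\mu_{\rm sc}\Big)I\Big|\to0. \tag{10}$$

Fix a smooth compactly supported $h$ with $|h|\le1$. The matrix $H_{PQ}=\mathbb E\operatorname{tr}(P\,\partial_Qh(Y))$ has operator norm at most $\|h'\|_\infty$. The matrix $\Sigma_0(I-\Pi)$ has trace norm at most $2(3/4)^N$. Gaussian integration by parts gives

$$\mathbb E\operatorname{tr}|\mathcal A(\xi)|\ge\mathbb E\operatorname{tr}\big(\mathcal A(\xi)h(Y)\big)=\operatorname{Tr}(\Sigma_0\Pi H)=\mathbb E\Lambda_{X_0}(Y,Y)+o(1).$$

By (2), the second argument may be replaced by an independent copy $Y'$ at a cost $o(1)$. Fourier inversion of $h'$ in $h[x,y]=\int_0^1h'(tx+(1-t)y)\,dt$ gives a finite complex measure $\omega$ with

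$$h[x,y]=\int e^{i\alpha x+i\beta y}\,d\omega(\alpha,\beta). \tag{11}$$

By (10) and dominated convergence,

$$\mathbb E\Lambda_{X_0}(Y,Y')=\int\sum_{P\ne I}p_P\operatorname{tr}\big(P\,\mathbb Ee^{i\alpha Y}P\,\mathbb Ee^{i\beta Y}\big)\,d\omega\to\iint h[x,y]\,d\mu_{\rm sc}\,d\mu_{\rm sc}=\int xh\,d\mu_{\rm sc}.$$

The last equality is the usual integration by parts for the semicircle law. Letting $h$ approach the sign function on $[-2,2]$ proves (9). ∎

The lower bound covers every rephysicalization procedure, including maximum likelihood. None improves on linear inversion in the worst case, even by a constant factor. This proves the conjecture of Ref. [1] for all single-qubit protocols, including adaptive ones.

### D. Other directions

Three questions remain open here. First, the powers of $\delta$ on the two sides of Theorem 4 do not match. Second, Theorem 6 treats only the maximally mixed state. Third, the QWC estimate need not be positive semidefinite. Replacing it by a nearest state in trace norm at most doubles the error. For estimators required to return a state, our bounds on $n_*$ therefore agree only up to a factor of four.

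## VI. Conclusions

When $\kappa$ and $\gamma$ are small, the spectral distribution of a tomographic error is that of its free model. It agrees with the GUE exactly when the mean square of the error is close to a multiple of the identity. For the QWC protocol, this is a condition on the locally depolarized state. The GUE does not describe every state, and it does not give the fluctuations of the QWC error. It does give the worst-case error of the best single-qubit protocol, including the leading constant.

## Appendix A: Proof of the variance estimate (6)

Constants here may depend on $f$. Adding the term $\sqrt{p_I}\,g_II$ to $X_0$ changes the statistic in (6) by $o(1)$ in $L^2$. We may therefore work with $X=\sum_P\sqrt{p_P}\,g_PP$, summed over all strings. Then $K=I$, $\kappa=0.56^N$, and the law of $X$ is invariant under Pauli conjugation. The map $\mathcal S(M)=\sum_Pp_PPMP$ acts on Pauli strings by

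$$\mathcal S(T)=s_TT,\qquad s_T=(-1/5)^{w(T)} .$$

Set $\eta=0.92^N$. Let $f_\eta$ be the convolution of $f$ with a fixed smooth probability density rescaled to $[-\eta,\eta]$.

*The rough part.* Apply Theorem 1(a) to a bump function. The expected fraction of eigenvalues in any interval of length $2\eta$ is at most $C\eta+C\kappa\eta^{-4}\le C\eta$. The measure $\nu=f''$ is finite, and $|f'-f_\eta'|(x)\le|\nu|([x-\eta,x+\eta])$. Hence $\mathbb E\operatorname{tr}(f'-f'_\eta)^2(X)\le C\eta$. By the Poincaré inequality,

$$\operatorname{var}[\operatorname{Tr}(f-f_\eta)(X)]\le C\eta D^2\max_Pp_P=C\cdot1.104^N .$$

Also $|c_f-c_{f_\eta}|\le C\eta$. It remains to bound the variance of $F=\operatorname{Tr}f_\eta(X)-c_{f_\eta}\operatorname{Tr}X^2$.

*The smooth part.* Put $h=f'_\eta-2c_{f_\eta}x$, so that $\int xh\,d\mu_{\rm sc}=0$. We have $\partial F/\partial g_P=\sqrt{p_P}\operatorname{Tr}(Ph(X))$. Its mean vanishes for $P\ne I$ by Pauli invariance, and is $o(1)$ for $P=I$. Two applications of the Poincaré inequality give

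$$\operatorname{var}[F]\le o(1)+\mathbb E\|\nabla^2F\|_F^2 .$$

The representation (11) holds for this $h$, the linear term contributing an atom at the origin. Since $\nu$ has a bounded Fourier transform,

$$\int(|\alpha|+|\beta|)^k\,d|\omega|\le C\eta^{-k-1},\qquad 0\le k\le4 .$$

The entries of the Hessian are $\sqrt{p_Pp_Q}\int\operatorname{Tr}(Pe^{i\alpha X}Qe^{i\beta X})\,d\omega$. For any matrices $A,B,A',B'$, the sum

$$\sum_{P,Q}p_Pp_Q\operatorname{Tr}(PAQB)\,\overline{\operatorname{Tr}(PA'QB')}$$

is the trace of the linear map $M\mapsto\mathcal S(A\,\mathcal S(BMB'^*)A'^*)$. Evaluating this trace in the Pauli basis gives

$$\|\nabla^2F\|_F^2=\sum_{T,T'}s_Ts_{T'}\iint b_{TT'}(\alpha,\alpha')\,b_{T'T}(\beta,\beta')\,d\omega(\alpha,\beta)\,d\bar\omega(\alpha',\beta'),$$

where $b_{TT'}(\alpha,\alpha')=\operatorname{tr}(Te^{i\alpha X}T'e^{-i\alpha'X})$. We estimate the expectation in three steps.

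First, $b_{TT'}$ is $(|\alpha|+|\alpha'|)$-Lipschitz in $X$ for $\|\cdot\|_2$. Its variance is thus at most $0.3^N(|\alpha|+|\alpha'|)^2$. Since $\sum_T|s_T|=(8/5)^N$, replacing each $b$ by its mean costs at most

$$C\cdot0.768^N\eta^{-4}=O(1.08^N).$$

Second, $\mathbb Eb_{TT'}=0$ for $T\ne T'$. To see this, conjugate $X$ by a string that anticommutes with $TT'$. For $T=T'$, Theorem 1(b) lets us replace the means by their free values. Since $\sum_Ts_T^2=1.12^N$, this costs at most

$$C\cdot1.12^N\kappa\,\eta^{-6}=O(1.04^N).$$

Third, we evaluate the free expression. The variables $x_1=TX_FT$ and $x_2=X_F$ satisfy $\mathsf Ex_1^2=\mathsf Ex_2^2=I$ and $\mathsf Ex_1x_2=\mathsf Ex_2x_1=s_TI$. By the free Wick formula, they form a standard semicircular pair with correlation $s_T$. The Chebyshev polynomials $U_k$, orthonormal for $\mu_{\rm sc}$, therefore satisfy

$$\tau\big(U_k(x_1)U_l(x_2)\big)=\delta_{kl}\,s_T^k .$$

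Their generating function $(1-xt+t^2)^{-1}$ also gives $U_k[x,y]=\sum_{i+j=k-1}U_i(x)U_j(y)$. Writing $h=\sum_kh_kU_k$ on $[-2,2]$, the free expression equals

$$\sum_T\sum_{k\ge1}k\,h_k^2\,s_T^{k+1}=\sum_{k\ge1}k\,h_k^2\,\big(1+3(-1/5)^{k+1}\big)^N .$$

Here $h_1=0$, and for $k\ge2$ the last factor is at most $1.0048^N$. Finally, $|h[x,y]|\le C\min(\eta^{-1},|x-y|^{-1})$ on $[-2,2]^2$, so

$$\sum_kk\,h_k^2=\iint h[x,y]^2\,d\mu_{\rm sc}\,d\mu_{\rm sc}\le C/\eta .$$

The free expression is therefore $O(1.093^N)$. All contributions are $O(1.104^N)$, which proves (6). ∎
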